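# The Price of Smoothness in Multi-Robot Conflict Resolution without Reversing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that share a conflict zone must decide which of them goes first, and a continuous controller can take arbitrarily long to decide. This paper studies how the tail of the clearing time $T$ depends on the smoothness of a static state feedback, for $N\ge2$ acceleration-limited robots that follow fixed corridors and cannot reverse. The initial state is uniform on a bounded connected open set. No safe $C^1$ controller that lets different robots go first can give $T$ an exponential tail. If such a controller also has a locally Lipschitz derivative and damps the speeds at its deadlocks, then an eventual bound $\mathbb P(T>t)\le e^{-\varphi(t)}$, with $\varphi\ge0$ nondecreasing, requires $\int_1^\infty(\varphi(t)/t)^2dt<\infty$. Even $e^{-c\sqrt t}$ is therefore excluded. Conversely, when all robots start with room to stop, every such $\varphi$ is attained by a safe damped $C^\infty$ controller that serves the robots in the order of their stopping points, up to any prescribed tolerance. Exact criteria are also obtained for $C^1$ and damped $C^{1,\alpha}$ controllers, while Lipschitz controllers attain an exponential tail. For two robots, an undamped $C^\infty$ controller attains $\exp(-t^{1-o(1)})$.

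## I. INTRODUCTION

Warehouse robots travel along fixed corridors and meet at conflict zones that only one of them may occupy at a time. Rostomyan, Savla and Ioannou [1] recently proposed a controller for this setting. It combines a control barrier function (CBF) quadratic program [2] with a low-speed correction that keeps the robots from reversing. Under their conditions it is locally Lipschitz, but neither ingredient is differentiable in general. Smooth substitutes for such programs have been developed [3], because methods such as safe backstepping [4] must differentiate the controller. This raises a question: what does smoothness cost when the robots cannot reverse?

Undesired equilibria and deadlocks of CBF controllers are characterized in [5], [6], and the duration of blocking under a particular safety filter is estimated in [7]. However, these results concern specific designs. The known limitation that applies to every design is the arbiter problem [8], or Buridan's principle [9]: a continuous system cannot make a discrete decision in bounded time. The usual remedy is to make the undecided state a saddle, so that long delays are exponentially rare. This is the standard model of synchronizers [10], and Jankovic, Santillo and Wang [11] use the same instability to explain the liveness of multi-agent CBF controllers.

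In contrast, this paper shows that the remedy is unavailable to differentiable feedback without reversing. A robot at rest cannot have negative acceleration. At a deadlock, each input is therefore at a minimum as a function of the positions, and its slope vanishes. For a smooth damped controller, amplifying a near-tie at rate $\lambda$ then costs a speed of order $\lambda^2$, while the distance left before the zone is finite. The estimate behind this is Glaeser's inequality [12]. A related dependence of derivative growth on smoothness is known for diffeomorphisms of an interval [13], [14].

The paper makes three contributions, all for static, noise-free feedback.

- First, safe $C^1$ controllers that let different robots go first cannot have exponential tails, and damped $C^{1,\alpha}$ ones obey an integral test (Theorem 1).
- Second, when the robots start with room to stop, both restrictions are exact. This holds for every $N\ge2$, under the input constraints and the speed-dependent safe set of [1] (Theorem 2).
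- Third, a two-robot construction shows that the integral test fails without damping (Theorem 3).

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $t$ or $k$. For $0<\alpha\le1$, a map is $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder, and
$$q:=1+1/\alpha .$$
Smoothness on a closed set means smoothness on a neighborhood of it.

Fix a nondecreasing $C^\infty$ step $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The cutoff $\chi(z):=\sigma(2-|z|)$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

### B. Background

Three classical facts are used.

A matrix is *Metzler* if its off-diagonal entries are nonnegative. Its spectrum is the union of the spectra of the irreducible diagonal blocks of its Frobenius normal form. By the Perron–Frobenius theorem, the largest real part of an eigenvalue of such a block is itself an eigenvalue, with a strictly positive left eigenvector.

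Hardy's inequality [15, Theorem 327] implies that $t^{-1}\int_0^t\lambda$ belongs to $L^q(0,\infty)$ whenever $\lambda$ does.

Finally, if $a\ge0$ is $C^{1,\alpha}$ on $\mathbb R^N$, then on each bounded set
$$\|\nabla a\|^q\le Ca. \tag{1}$$
For $\alpha=1$ this is Glaeser's inequality [12], and the proof is the same. Let $M$ bound $\|\nabla a\|$ and its Hölder constant on the unit neighborhood of the set. A step of length $h=(\|\nabla a\|/2M)^{1/\alpha}$ against the gradient gives $0\le a-h\|\nabla a\|+Mh^{1+\alpha}=a-h\|\nabla a\|/2$.

## III. PROBLEM FORMULATION

*Kinematic model:* The model is that of [1], written along the corridors. Robot $i\in\{1,\dots,N\}$, $N\ge2$, has signed position $s_i$ relative to the center of the zone and speed $v_i\ge0$. The state $\xi=(s,v)\in\mathcal X:=\mathbb R^N\times[0,\infty)^N$ satisfies
$$\dot s=v,\qquad \dot v=u(s,v). \tag{2}$$
Let $u_m<0<u_M$. A *controller* is a locally Lipschitz map $u:\mathcal X\to[u_m,u_M]^N$ such that
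$$u_i(s,v)\ge0\quad\text{whenever } v_i=0. \tag{3}$$
Condition (3) forbids reversing. In [1] it is enforced by replacing $u_i$ with $\max\{u_i,-\tau v_i\}$. Solutions exist for all $t\ge0$. Positive speeds remain positive, since $\dot v_i\ge-Cv_i$ on bounded sets.

*Safety specifications:* Fix $d>0$. Robot $i$ is in the zone if $|s_i|<d$. The initial state is uniformly distributed on a nonempty bounded connected open set
$$U\subset\{s_i<-d,\ v_i>0\text{ for all }i\}.$$
A controller is *safe* if, along every trajectory from $U$, at most one robot is in the zone at any time.

Fix a braking level $u_b\in[u_m,0)$. A controller is *strongly safe* if, along these trajectories, at most one robot at a time satisfies $|s_i|<d+v_i^2/(2|u_b|)$. This is the safe set of [1].

*Crossing order and deadlock:* Let $U_i$ be the set of initial states in $U$ from which robot $i$ goes first. That is, at some time it is in the zone while $s_j\le-d$ for all $j\ne i$.

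**Definition 1.** A controller is *adaptive* if at least two of the sets $U_i$ are nonempty. A *deadlock* is a state $(s,0)$ with $u(s,0)=0$ and $s_i\le-d$ for all $i$. A $C^1$ controller is *damped* if $\partial_vu$ is Hurwitz at every deadlock.

For example, a controller is damped if near its deadlocks it is a speed-tracking law $K_p(v_r(s)-v)$ with $K_p>0$.

*Problem Statement:* Define the clearing time and its tail exponent by
$$T:=\inf\{t: s_i(t)\ge d\text{ for all }i\},\qquad \Psi(t):=-\ln\mathbb P(T>t).$$
A controller *attains* a nondecreasing function $\varphi:[1,\infty)\to[0,\infty)$ if $\Psi(t)\ge\varphi(t)$ for all large $t$. The problem is to find the functions attained by safe adaptive controllers of a given smoothness.

## IV. LIMITS OF SMOOTH FEEDBACK

**Unavoidable ties:** The first proposition is Buridan's principle [8], [9] for system (2). Its proof is included for completeness.

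**Proposition 1.** *Under a safe adaptive controller, some trajectory from $U$ satisfies $\int_0^\infty\|v\|\,dt<\infty$ and converges to a deadlock $\xi^*=(s^*,0)$.*

*Proof.* The sets $U_i$ are disjoint because positions never decrease. They are also open. Indeed, suppose that at time $t$ robot $i$ is in the zone and the others have $s_j\le-d$. On nearby trajectories, robot $i$ is in the zone at time $t$ and $s_j(t)<d$, so safety forces $s_j(t)\le-d$.

Since $U$ is connected, some initial state lies in no $U_i$. From this state no robot ever enters the zone, because by safety the first one to enter would do so alone. Hence $s(t)$ increases to a limit $s^*$ with $s_i^*\le-d$, and $v$ is integrable. As $\dot v$ is bounded, $v\to0$. Finally, $\dot v\to u(s^*,0)$, so this limit is zero. ∎

**Remark 1.** The state $\xi^*$ belongs to the deadlock set $\mathcal J_D$ of [1]. A safe controller with $\mathcal J_D=\varnothing$ therefore cannot be adaptive on $U$. For adaptive controllers, the most one can ask is that long delays be rare.

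The trajectory in Proposition 1 is called the *tied trajectory*. Its limit cannot be a saddle.

**Proposition 2.** *If, in addition, $u$ is $C^1$, then $\partial_su(\xi^*)=0$, and the Jacobian of (2) at $\xi^*$ has no eigenvalue with positive real part.*

*Proof.* By (3), $u_i(\cdot,0)$ has a minimum at $s^*$, so $\partial_su(\xi^*)=0$. The eigenvalues of the Jacobian are therefore zero and those of $A:=\partial_vu(\xi^*)$. Again by (3), $A$ is Metzler.

Let $A_I$ be an irreducible diagonal block with index set $I$, dominant eigenvalue $\beta$ and positive left eigenvector $\eta$. Let $v^0$ be $v$ with its entries in $I$ replaced by zero. Then $u_I(s,v^0)\ge0$. Since $u$ is $C^1$,
$$u_I(s,v)=u_I(s,v^0)+A_Iv_I+o(\|v_I\|)\qquad\text{as }(s,v)\to\xi^*.$$
Along the tied trajectory, this gives $\frac{d}{dt}\eta^\top v_I\ge(\beta-o(1))\,\eta^\top v_I$. The quantity $\eta^\top v_I$ is positive and tends to zero, so $\beta\le0$. ∎

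**Tail bounds:** The next result follows from estimating how fast trajectories can separate from the tied one.

**Theorem 1.** *Let $u$ be safe and adaptive.*

*(a) If $u$ is $C^1$, then $\Psi(t)=o(t)$. In particular, $\mathbb E\,e^{cT}=\infty$ for every $c>0$.*

*(b) If $u$ is damped and $C^{1,\alpha}$, then*
$$\int_1^\infty\Big(\frac{\Psi(t)}{t}\Big)^{1+1/\alpha}dt<\infty. \tag{4}$$
*In particular, $\Psi(t)=o(t^{1/(1+\alpha)})$.*

*Proof.* Let $\xi(t)$ be the tied trajectory, and let $\xi(t)+e(t)$ be another trajectory. Since $\mathcal X$ is convex, $\dot e=\bar Je$, where $\bar J$ is the average of the Jacobian over the segment joining them. Below, $\mathcal B$ is a small ball around $\xi^*$ on which $s_i<d$ for all $i$. The time $t_0\ge1$ is chosen so that $\xi(t)$ stays in the concentric ball of half the radius for $t\ge t_0$. The time-$t_0$ flow map is Lipschitz near $\xi(0)$.

(a) Fix $\beta>0$. By Proposition 2, there is an inner product in which the Jacobian $J$ at $\xi^*$ satisfies $\langle Je,e\rangle\le\beta\langle e,e\rangle$. For small $\mathcal B$, the same bound holds with $2\beta$ throughout $\mathcal B$. Every trajectory starting within distance $ce^{-2\beta t}$ of $\xi(0)$ thus stays in $\mathcal B$ on $[t_0,t]$, and has $T>t$. Hence $\Psi(t)\le4N\beta t+C$, where $\beta>0$ is arbitrary.

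(b) Along the tied trajectory,
$$0\le u_i(s(t),0)\le\dot v_i(t)+C\|v(t)\|, \tag{5}$$
so $u_i(s(t),0)$ is integrable. Applying (1) to each $u_i(\cdot,0)$, and noting that $\alpha q\ge1$, yields
$$\lambda(t):=\|\partial_su(s(t),0)\|+\|v(t)\|^\alpha\in L^q(0,\infty).$$
Set $\Lambda(t):=\int_0^t\lambda$.

Write $e=(e_s,e_v)$, so that $\dot e_s=e_v$ and $\dot e_v=\bar Be_s+\bar Ae_v$. Within $\mathcal B$, Hölder continuity gives $\|\bar B\|\le C(\lambda+\|e\|^\alpha)$. Since $\partial_vu(\xi^*)$ is Hurwitz, there are a quadratic norm $\|\cdot\|_P\ge\|\cdot\|$ and $c_0>0$ such that $\langle\bar Az,z\rangle_P\le-c_0\|z\|_P^2$ for small $\mathcal B$. The function $Z:=c_0\|e_s\|+\|e_v\|_P$ then satisfies, almost everywhere,
$$\dot Z\le c_0\|e_v\|-c_0\|e_v\|_P+C\|\bar B\|\,\|e_s\|\le C_0(\lambda+Z^\alpha)Z .$$

Take $\delta\in(0,1]$ so small that $Z\le\delta$ keeps the perturbed state in $\mathcal B$. Fix $t>t_0$ and suppose that
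$$Z(t_0)<\delta\,t^{-1/\alpha}e^{-C_0\Lambda(t)-C_0}.$$
As long as $Z\le\delta t^{-1/\alpha}$, one has $Z^\alpha\le1/t$. Grönwall's inequality then shows that $Z$ cannot reach $\delta t^{-1/\alpha}$ on $[t_0,t]$. Thus $T>t$ on a ball of initial states of radius $ct^{-1/\alpha}e^{-C_0\Lambda(t)}$, and
$$\Psi(t)\le C\big(\Lambda(t)+\ln t+1\big). \tag{6}$$
Hardy's inequality gives (4). The last assertion follows by integrating over $[t,2t]$, since $\Psi$ is nondecreasing. ∎

**Remark 2.** A nondegenerate deadlock is much slower. In (b), let $\alpha=1$ and suppose that $\sum_iu_i(s,0)\ge c\|s-s^*\|^2$ near $s^*$. Put $\Delta(t)=\sum_i(s_i^*-s_i(t))$ and $H(t)=\int_t^\infty\Delta^2$. Integrating (5) gives $H\le C\Delta$, so $\dot H\le-cH^2$ and $H=O(1/t)$. Since $t\Delta(2t)^2\le H(t)$, also $\Delta=O(1/t)$. Now $\lambda\le C\Delta+\|v\|$, and (6) yields the power law $\mathbb P(T>t)\ge t^{-C}$ for large $t$.

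## V. PROPOSED CONTROLLER

Let $\pi_i:=s_i+v_i^2/(2|u_b|)$ be the stopping point of robot $i$. This section assumes that every robot starts with room to stop:
$$\sup_U\pi_i<-d\quad\text{for all }i. \tag{7}$$
A controller is *$\varepsilon$-fair* if robot $i$ crosses before robot $j$ whenever $T<\infty$ and $\pi_i(0)>\pi_j(0)+\varepsilon$.

**Theorem 2.** *Assume (7). Let $\varepsilon>0$, and let $\varphi:[1,\infty)\to[0,\infty)$ be nondecreasing. There is a strongly safe, $\varepsilon$-fair controller of each of the following kinds:*

*(i) damped, $C^1$ and attaining $\varphi$, if $\varphi(t)=o(t)$;*

*(ii) damped, $C^{1,\alpha}$ and attaining $\varphi$, if $\int_1^\infty(\varphi(t)/t)^{1+1/\alpha}dt<\infty$, where for $\alpha=1$ the controller is $C^\infty$;*

*(iii) locally Lipschitz and attaining $ct$ for some $c>0$.*

In each construction $T<\infty$ almost surely. The controller is therefore adaptive as soon as two different robots each lead all the others, in stopping point, by more than $\varepsilon$ somewhere in $U$. For such $U$, the conditions of Theorem 1 are both necessary and sufficient.

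The proof reduces (2) to first order, builds a gate that separates one pair of robots, and places one gate for each pair in series.

**Reduction to first order:** Decrease $\varepsilon$ so that $\varepsilon\le1$ and $\pi_i<-d-4\varepsilon$ on $U$. Choose $\tau$ so that $v_i/\tau\le\varepsilon/4$ on $U$, and define
$$R(v_i):=\frac{v_i^2}{2|u_b|}+\frac{v_i}{\tau},\qquad p_i:=\Phi\big(\Gamma_i(s_i)+R(v_i)\big).$$
Here $\Phi$ is smooth, satisfies $\Phi'\ge1$, and is the identity on $(-\infty,-d-\varepsilon]$. The value $L:=\Phi(-d)$ can be made arbitrarily large and is fixed later.

In Theorem 2, $\Gamma_i$ is the identity. For later use, allow any smooth $\Gamma_i$ with $0\le\Gamma_i'\le1$, with $0\le\Gamma_i(s)-s\le\varepsilon/4$, and with $\Gamma_i'=1$ outside a bounded interval. On $U$, one has $\pi_i\le p_i\le\pi_i+\varepsilon/2$.

Let $\kappa:[0,\infty)\to(0,1]$ be smooth, equal to $1$ near zero, and satisfy $z\kappa(z)\le u_M/\tau$. Given a locally Lipschitz field $w:\mathcal X\to[0,\infty)^N$, set
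$$W:=\kappa(\|w\|)\,w,\qquad u_i:=\frac{W_i/\Phi'-\Gamma_i'(s_i)\,v_i}{R'(v_i)}, \tag{8}$$
where $\Phi'$ is evaluated at $\Gamma_i(s_i)+R(v_i)$. Then $\dot p=W$, condition (3) holds, $u_b\le u_i\le u_M$, and $u$ is as smooth as $w$.

Speeds along trajectories from $U$ are bounded by a constant $V$ independent of $w$ and $\Phi$. Indeed, $u_i<0$ wherever $\Gamma_i'=1$ and $v_i>u_M/\tau$, and crossing the remaining bounded interval raises $v_i^2$ by a bounded amount.

If every $\Gamma_i$ is the identity and $w$ is a $C^1$ function of $p$, then $u$ is damped. At a deadlock, the nonnegative function $W_i(p)$ vanishes, and so does its gradient. Hence $\partial_vu=-\tau I$.

**Separating one pair:** Let $F$ and $\mu$ be even, nonnegative, locally Lipschitz functions that vanish only at zero. Assume that $F$ is convex, that $\mu$ is $C^1$ away from zero, and that $|\mu'|\le1/2$ near zero. A *gate* is the planar system
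$$\dot x=f:=\frac{F(\mu(x)+y)+F(\mu(x)-y)}2,\qquad \dot y=g:=\frac{F(\mu(x)+y)-F(\mu(x)-y)}2 \tag{9}$$
on a strip $|x|\le\rho$, with $\rho\le1$ small. The variable $x$ will measure common progress, and $y$ will be half the lead of one robot over another.

For $y>0$, write $|\mu-y|=\theta(\mu+y)$ with $\theta\in[0,1]$. Jensen's inequality and the bound $F(\theta z)\le\theta F(z)$ give
$$f\ge F(\max\{\mu,y\}),\qquad 1\ge\frac gf\ge\frac{1-\theta}{1+\theta}=\frac{\min\{\mu,y\}}{\max\{\mu,y\}}. \tag{10}$$

**Proposition 3.** *The solution of (9) from $(-\rho,y_0)$, $y_0\ne0$, reaches a point $(\rho,Y(y_0))$. Along it, $|y|$ is nondecreasing, and $|Y(y_0)|\ge\mu(\rho)$. The map $Y$ is odd and increasing, and $|Y(y)-Y(y')|\ge c|y-y'|$ on bounded sets.*

*Proof.* By symmetry, take $y_0>0$. By (10), $y$ is nondecreasing, $\dot x\ge F(y_0)$ and $dy/dx\le1$, so the solution crosses the strip. At $x=0$ one has $y>\mu=0$. At any later point with $y=\mu(x)$, (10) would give $dy/dx=1>\mu'$. Hence $y>\mu(x)$ for $x\ge0$.

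Since $F'$ is odd and nondecreasing, the divergence of (9) is, almost everywhere,
$$\tfrac12(1+\mu')\big(F'(\mu+y)+F'(\mu-y)\big)\ge0 .$$
For $0<y<y'$, the divergence theorem on the region between the two orbits gives
$$\int_{Y(y)}^{Y(y')}f(\rho,z)\,dz\ \ge\ \int_y^{y'}f(-\rho,z)\,dz\ \ge\ F(\mu(\rho))\,(y'-y).$$
As $f$ is locally bounded, the last claim follows. ∎

**Proposition 4.** *Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing and unbounded. In each case below, $F$ and $\mu$ can be chosen so that, for each small $\rho$ and all large $t$, every solution with $|y_0|\ge e^{-\psi(t)}$ crosses the gate within time $Ct$:*

*(i) $\psi(t)=o(t)$, with $F$ and $\mu$ of class $C^1$;*

*(ii) $\psi(t)/t\in L^q(1,\infty)$, with $F(z)=|z|^{1+\alpha}$ and $\mu$ of class $C^\infty$;*

*(iii) $\psi(t)=t$, with $F(z)=\mu(z)=|z|/2$.*

*Proof.* Take $y_0>0$, and consider (ii) first. For $k\ge1$, define
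$$\ell_k:=\sum_{j\ge1}2^{-|k-j|}\Big[2^j\Big(\frac{2\psi(2^j)}{2^j}\Big)^q+\frac1{j^2}\Big],\qquad m_k:=(2^{-k}\ell_k)^{1/(1+\alpha)}.$$
Since $\psi$ is nondecreasing, the hypothesis gives $\sum\ell_k<\infty$. Moreover,
$$\ell_k\ge k^{-2},\qquad \tfrac12\le\frac{\ell_{k+1}}{\ell_k}\le2,\qquad \tfrac14\le\frac{m_{k+1}}{m_k}\le1,$$
and
$$\frac{\ell_k}{m_k}=2^k(2^{-k}\ell_k)^{1/q}\ge2\psi(2^k). \tag{11}$$

Let $X_k:=\sum_{j\ge k}\ell_j$. Set $\mu(\pm X_k)=m_k$ and $\mu(0)=0$. Interpolate by rescaled copies of $\sigma$, and keep $\mu$ constant for $|x|\ge X_1$. On $[X_{k+1},X_k]$, the $n$th derivative of $\mu$ is $O(m_k\ell_k^{-n})=O(2^{-k/2}k^{2n})$. Thus $\mu$ is $C^\infty$, and all its derivatives vanish at zero.

Let $2^{k-1}<t\le2^k$, with $X_k\le\rho\le X_1$. By (10), crossing $[-X_j,-X_{j+1}]$ takes at most $\ell_j/F(m_{j+1})\le2^{j+2}$. The solution therefore reaches $x=-X_{k+1}$ by time $2^{k+3}$, with some value $y=y_1$.

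On $[-X_k,-X_{k+1}]$, (10) gives $dx/dy\le m_k/y+4y/m_k$. Integrating,
$$\ell_k\le m_k\ln(y_1/y_0)+2y_1^2/m_k .$$
If $y_1\le1$, the first term is at most $\ell_k/2$ by (11), so $y_1^2\ge\ell_km_k/4$. Whether or not $y_1\le1$, it follows that $F(y_1)\ge ck^{-3}2^{-k/2}$. Since $\dot x\ge F(y_1)$ from then on, the rest of the gate takes time $O(k^32^{k/2})=O(t)$.

For (i) and (iii), take $\mu=F$ with $|F'|\le1/2$. Let $\nu=e^{-\psi(t)}$ and $\eta=F(\nu)/\nu\le1$. By convexity, $F(z)\ge\eta|z|$ for $|z|\ge\nu$. Using this twice in (10) gives
$$\dot x\ge F(\max\{F(x),\nu\})\ge\eta^2\max\{|x|,\nu\}.$$
The crossing time is thus at most $2(1+\psi(t))/\eta^2$, which proves (iii).

For (i), define, for $z>0$,
$$\omega(z):=\sup\big\{\sqrt{\psi(t)/t}:\ t\ge1,\ e^{-\psi(t)}\le z\big\},\qquad F'(z):=c\int_2^3\omega(\theta z)\,d\theta ,$$
with $F(0)=0$. The function $\omega$ is positive, bounded and nondecreasing, and tends to zero as $z\to0$. The even extension of $F$ is therefore convex and $C^1$, with $|F'|\le1/2$ for small $c$. Finally, $\eta\ge F'(\nu/2)/2\ge\frac c2\sqrt{\psi(t)/t}$, which proves (i). ∎

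**Ordering all robots:** The gates can now be assembled.

*Proof of Theorem 2.* In case (iii), let $\psi(t)=t$. In cases (i) and (ii), let
$$\psi(t):=\ln t+\sum_{n:\ t_n\le t}\varphi(nt).$$
Here $t_n\to\infty$ is chosen so that $\varphi(nt)/t$ has norm at most $2^{-n}$ in $L^\infty(t_n,\infty)$ or $L^q(t_n,\infty)$, respectively. Then $\psi$ satisfies the corresponding hypothesis of Proposition 4, which supplies $F$ and $\mu$.

*Gates.* Let $\bar p$ be the mean of the $p_i$. Number the pairs of robots by $m=1,\dots,\binom N2$, and choose small $\rho_m>0$ with
$$8\sum_m\rho_m\le\varepsilon/4,\qquad 8\sum_{n>m}\rho_n\le\mu(\rho_m).$$
Place disjoint slabs $|\bar p-x_m|\le2\rho_m$, in this order, beyond $\sup_U\bar p$. Before and between the slabs, let $w=\mathbf 1$.

In the slab of the pair $(i,j)$, put $x=\bar p-x_m$ and $y=(p_i-p_j)/2$. Define
$$\hat w_i=F(\mu(x)+y),\qquad \hat w_j=F(\mu(x)-y),\qquad \hat w_l=\tfrac12(\hat w_i+\hat w_j)\quad(l\ne i,j),$$
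and let $w=\chi(x/\rho_m)\hat w+(1-\chi(x/\rho_m))\mathbf 1$. For $|x|\le\rho_m$, the pair $(x,y)$ follows (9), up to the time change $\kappa$.

Throughout the slab, $|y|$ is nondecreasing and $|dy/dx|\le1$. The vector $z:=p-\bar p\mathbf 1$ changes only in the direction that increases $z_i$ and decreases $z_j$ equally. Each difference of two coordinates of $p$ thus changes by at most $8\rho_m$. By Proposition 3, a trajectory that passes all the slabs leaves them with
$$|p_i-p_j|\ge\delta:=\min_m\mu(\rho_m)\quad\text{for all }i\ne j.$$
A trajectory that enters a gate with $y=0$ never passes the equilibrium at its center.

*Release.* Over a unit interval of $\bar p$ after the last slab, use $\sigma$ to blend $\mathbf 1$ into the field
$$w_i=\sigma(p_i-D+1)+\prod_{j\ne i}\Big[\sigma\Big(\frac{p_i-p_j}{\delta}\Big)+\sigma(p_j-D)\Big], \tag{12}$$
which is used from then on. Since $w\ge0$, each $p_i$ gains at most $N$ times as much as $\bar p$. Hence $L$ can be chosen so that all $p_i\le L$ until the blend ends. Put $D:=\max\{L+1,\Phi(d+1+2R(V))\}$. Then $p_i\le L$ implies $s_i\le-d-R(v_i)$, and $p_i\ge D$ implies $s_i\ge d+R(v_i)$.

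During the blend, (12) equals $1$ for the leader and $0$ for the others, so no gap shrinks. Rank the robots by $p_i$ at the end of the blend. Afterwards, $p_i$ stays constant while some robot ranked ahead of it has $p_j\le D$. Once all robots ranked ahead have $p_j\ge D+1$, one has $w_i\ge1$. The coordinates $p_i$ therefore cross $(L,D)$ one at a time, in bounded total time. This proves strong safety.

If $\pi_i>\pi_j+\varepsilon$ initially, then $p_i>p_j+\varepsilon/2$ initially. The gates change this difference by at most $\varepsilon/4$, so the controller is $\varepsilon$-fair. Its smoothness and damping follow from (8).

*Tail.* On $U$, the map $(s,v)\mapsto(p,v)$ preserves volume. So $z$ initially has a bounded density with bounded support in $\mathbf 1^\perp$. Each slab transforms the single coordinate $y$ by an increasing map whose inverse is Lipschitz on bounded sets. This holds in the gate by Proposition 3, and in the two blending layers because $dy/dx$ is locally Lipschitz there. Hence $y$ has a bounded density at the entrance of every slab.

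With probability at least $1-Ce^{-\psi(t)}$, every gate is thus entered with $|y|\ge e^{-\psi(t)}$. The time spent outside the gates is bounded. The factor $\kappa$ is bounded below, since $w$ is uniformly bounded along trajectories from $U$. Proposition 4 now gives an integer $n$ such that
$$\mathbb P(T>nt)\le Ce^{-\psi(t)}\quad\text{for large }t.$$
This proves (iii). In cases (i) and (ii), $\psi(t)\ge\ln t+\varphi(nt)$ for large $t$, so $\varphi$ is attained. ∎

**The role of damping:** A controller that is not damped can first suppress a speed and then let it grow from a tiny seed. This is the principle of the superregenerative receiver [16]. Repeating it with vanishing gains defeats the integral test.

**Theorem 3.** *Let $N=2$, assume (7), and let $\varepsilon>0$. There is a strongly safe, $\varepsilon$-fair $C^\infty$ controller with*
$$\Psi(t)\ge t\,e^{-7\sqrt{\ln t}}\quad\text{for all large }t .$$

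*Proof.* One extra layer is inserted ahead of the gate. In it, robot 1 acts as a clock and robot 2 as an amplifier. The symbols $x,y,\rho,\ell_k$ are redefined for this proof.

*Coordinates.* Let $\rho=\varepsilon/32$, $x=p_1+d+2\varepsilon$ and $y=p_2-p^\circ$, where
$$p^\circ:=-d-2\varepsilon+\int_0^{4\rho}\chi\Big(\frac z{2\rho}\Big)dz .$$
Let $\gamma$ be smooth, even and nondecreasing in $|r|$, with $\gamma(r)=e^{-1/|r|}$ near zero and $\gamma=1$ for $|r|\ge\rho$. Keep $\Gamma_1$ equal to the identity. Take $\Gamma_2(s)=s+\int_{s-s^\circ}^\infty(1-\gamma)$, with $s^\circ$ chosen so that $\Gamma_2(s^\circ)=p^\circ$.

Put $r=s_2-s^\circ$ and $G(r)=\int_0^r\gamma$. For $y\le2\rho$, the map $\Phi$ acts as the identity in $p_2$, so
$$y=G(r)+R(v_2),\qquad R'(v_2)\,\dot v_2=W_2-\gamma(r)v_2. \tag{13}$$
Here $1/\tau\le R'(v_2)\le R'(V)$.

*The layer.* For $k\ge k_0$, with $k_0$ large, let $I_k=[-\frac1k,-\frac1{k+1}]$, and define
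$$\ell_k=|I_k|,\qquad h_k=G(1/k),\qquad E_k=\ell_ke^{k^2-k},\qquad \nu_k=e^{-E_k/k^3}.$$
Choose even functions $a,b:\mathbb R\to[0,\frac12]$, nondecreasing on $[0,\infty)$, with $a=e^{-k^2}$ on the left half of $I_k$ and $b(h_k)=e^{-k^2}$. Interpolation by $\sigma$ makes both $C^\infty$, since $e^{-k^2}$ decays faster than every power of $\ell_k$ and of $h_k-h_{k+1}\ge\ell_ke^{-k-1}$.

Let $J_k$ be the final subinterval of length $4\ell_k/k$ of the left half of $I_k$. Let $\chi_k$ be $\chi$ rescaled from $[-2,2]$ to $J_k$. Given thresholds $\theta_k$ in the middle third of $I_k$, set
$$K=\chi\Big(\frac y\rho\Big)\sum_{k\ge k_0}\chi_k(x)\Big[\nu_k^k\,\sigma\Big(\frac{r-\theta_k}{\nu_k}\Big)+2e^{-k}\,\sigma\Big(\frac{3(r+1/k)}{\ell_k}\Big)v_2\Big],$$
$$w_1=1-\chi(x/\rho)+\chi(x/\rho)\big(a(x)+b(y)\big),\qquad w_2=1-\chi\big(x/(2\rho)\big)+K .$$
On bounded sets, the $n$th derivatives of the $k$th summand are $O(k^{3n}(\nu_k^{k-n}+e^{-k}))$. These bounds are summable, so $w$ is $C^\infty$.

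The field equals $\mathbf 1$ for $|x|\ge4\rho$, and trajectories from $U$ start with $x<-4\rho$. The layer changes $p_2-p_1$ by at most $8\rho=\varepsilon/4$. By the choice of $p^\circ$, the value of $p_2-p_1$ on leaving the layer equals the value of $y$ at $x=0$.

Blend this field into $\mathbf 1$ at values of $\bar p$ so large that trajectories from $U$ reach them only after leaving the layer. Follow it by a gate with $F(z)=\mu(z)=z^2$ and by the release (12). Strong safety and fairness then hold as in Theorem 2.

*Thresholds.* Every trajectory from $U$ reaches $x\in J_k$. The value of $r$ at that moment depends on the thresholds only through $\theta_j$, $j<k$. Averaging over the middle third of $I_k$ shows that $\theta_k$ can be chosen, inductively, so that
$$\mathbb P\big(|r-\theta_k|<\nu_k\text{ when }x\text{ enters }J_k\big)\le6\nu_k/\ell_k. \tag{14}$$

*Separation.* The claim is that, for large $k$ and outside the event in (14), $|y|\ge h_{k+1}$ from the end of $J_k$ until $x=2\rho$.

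First, if $|y|\ge h_k$ at a time when $-1/k\le x\le2\rho$, this bound persists until $x=2\rho$. For $y\ge h_k$ this holds because $y$ is nondecreasing. If $y\le-h_k$, then $r\le-1/k$ by (13), so $K=0$. By uniqueness of solutions, $y$ then stays constant.

It remains to treat trajectories with $|y|<h_k$ throughout the left half of $I_k$. For large $k$, these satisfy $r<1/k$, $\chi(y/\rho)=1$, $W=w$ and $e^{-k^2}\le\dot x\le2e^{-k^2}$ there.

Suppose that $r\ge\theta_k+\nu_k$ on entering $J_k$. Then $\gamma(r)\le e^{-k}$ in $J_k$, and $\chi_k=1$ for a time of at least $\ell_ke^{k^2}/k$. During that time, (13) gives $\dot v_2\ge c(\nu_k^k+e^{-k}v_2)$. Thus $v_2$ reaches $e^{-E_k/k^2}(e^{cE_k/k}-1)$, which exceeds $V$ for large $k$. This case is impossible.

Hence $r\le\theta_k-\nu_k$ on entering $J_k$. The part of $I_k$ before $J_k$ lasts at least $\ell_ke^{k^2}/8$, with $K=0$ and $\gamma(r)\ge e^{-k-1}$. So $v_2\le Ve^{-cE_k}$ on entering $J_k$.

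Crossing $J_k$ takes at most $4\ell_ke^{k^2}/k$. As long as $r\le\theta_k$, one has $\dot v_2\le2\tau e^{-k}v_2$, and therefore
$$v_2\le Ve^{-cE_k+8\tau E_k/k}\le e^{-cE_k/2}.$$
The resulting displacement is less than $\nu_k$, so $r\le\theta_k$ holds throughout $J_k$. Since $G(\theta_k)\le-h_{k+1}-\ell_ke^{-k-1}/3$, (13) gives $y\le-h_{k+1}$ at the end of $J_k$. On the right half of $I_k$, $K=0$. Persistence, applied with $k+1$, completes the proof of the claim.

*Tail.* Outside the event in (14), $w_1\ge e^{-(k+1)^2}$ throughout the layer. The gate is entered with $|p_1-p_2|\ge h_{k+1}\ge\ell_{k+1}e^{-k-2}$, so by (10) it takes time $O(e^{3k})$. Therefore, for some $C\ge1$,
$$\mathbb P\big(T>Ce^{(k+1)^2}\big)\le6\nu_k/\ell_k .$$
For large $k$ and $Ce^{(k+1)^2}\le t<Ce^{(k+2)^2}$, it follows that
$$\Psi(t)\ge e^{k^2-2k}\ge te^{-7k}\ge te^{-7\sqrt{\ln t}}.\qquad∎$$

## VI. EXAMPLE

Consider two robots with the input limits $[-3.4,3]\ \mathrm{m/s^2}$ and the braking level $u_b=0.3u_m$ used in [1]. Let $d=4$ m. Each robot starts between 29 m and 31 m before the center, at a speed between 2 m/s and 3 m/s. Condition (7) holds, and either robot can lead by more than $\varepsilon=1$ m. Theorems 1–3 determine which of the following bounds a safe adaptive controller can meet for all large $t$.

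| Bound on $\mathbb P(T>t)$ | Lipschitz | Damped $C^1$ | $C^\infty$ | Damped $C^{1,1}$ or damped $C^\infty$ |
|---|---|---|---|---|
| $e^{-ct}$ for some $c>0$ | yes | no | no | no |
| $\exp(-t^\beta)$, $\frac12\le\beta<1$ | yes | yes | yes | no |
| $\exp(-\sqrt{t/\ln t})$ | yes | yes | yes | no |
| $\exp(-\sqrt t/\ln t)$ | yes | yes | yes | yes |

## VII. CONCLUSION

For robots that cannot reverse, a safe adaptive static controller must fail to be $C^1$ if long delays are to be exponentially rare. When the robots start with room to stop and more than one of them can lead, the tails attainable by damped $C^{1,\alpha}$ controllers are described exactly by an integral test. Among damped controllers, passing from $C^{1,1}$ to $C^\infty$ costs nothing further.

The results are asymptotic. The constructions are not designed to stay close to a nominal input or to have small constants, and controllers with internal states or noise are not covered. For $C^\infty$ controllers that need not be damped, the exact criterion remains open. With two robots, $te^{-7\sqrt{\ln t}}$ is attainable, and every attainable function is $o(t)$.
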